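# Vector Optimization with Gaussian Process Bandits: The Cost of Many Objectives Is Additive

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the number $M$ of objectives affects Pareto set identification under an ordering cone $C$ and a separable Gaussian process prior. For a known kernel, the sample complexity bound of Korkmaz, Yıldırım, Ararat and Tekin is $M^2$ times a single-output information gain, in units of $d_C^2/\epsilon^2$. We replace this product by a sum, even when the $M\times M$ covariance of the objectives is unknown. For every cone, $\tilde O((\Gamma+M)d_C^2/\epsilon^2)$ evaluations suffice, where $\Gamma$ is the single-output information gain at signal variance $M$. If the covariance is known, the additive term $M$ disappears. If it is unknown, we prove on an explicit cone that this term is necessary for every nontrivial design kernel. The term $\Gamma$ is necessary for independent designs. Both lower bounds hold up to logarithmic factors. The main tool is an entropy inequality showing that the posterior predictive law of a Gaussian covariance mixture is close to a single Gaussian long before the covariance can be learned.

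## 1 Introduction

Vector optimization compares designs through a cone of acceptable trade-offs. With many objectives, simple preferences can produce cones with very many facets.

For example, suppose that one objective is profit, and that a change in any of the other $M-1$ quantities must be paid for at a fixed rate. The corresponding cone is

$$
C_{M,d}=\Big\{(z_0,z')\in\mathbb R\times\mathbb R^{M-1}:\ z_0\ge \frac{d\,\|z'\|_1}{\sqrt{M-1}}\Big\},\qquad d\ge1. \tag{1}
$$

It is generated by $2(M-1)$ pairwise trade-offs and has $2^{M-1}$ facets. Highly faceted cones also arise from relative importance models (Hunt et al., 2010) and from transaction costs (Löhne and Rudloff, 2015).

Korkmaz et al. (2024) introduced VOGP, which identifies an approximate Pareto set under a cone and a Gaussian process (GP) prior. Their explicit bounds concern a separable kernel, the product of a design kernel and an objective covariance $\Sigma$. For the squared exponential kernel they obtain $\tilde O(d_C^2/\epsilon^2)$ evaluations, where $d_C$ is the ordering hardness. Their proof shows that this hides a factor $M^2$. They assume that the kernel is known and leave unknown hyperparameters open.

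One might expect at least one factor $M$ to survive, since estimating an objective vector costs $M$ times more than estimating a scalar. An unknown $\Sigma$ also adds about $M^2/2$ parameters, which cannot be learned when there are fewer designs than objectives. We show that neither the objective vectors nor $\Sigma$ need to be estimated accurately. Our contributions are as follows.

- For unknown $\Sigma$, we prove the bound $\tilde O((\Gamma+M)d_C^2/\epsilon^2)$, with no dependence on the number of facets. For known $\Sigma$, a short argument removes the additive term $M$.
- We prove lower bounds for both terms on the cone (1), valid for all adaptive algorithms. The optimal power of $M$ for the squared exponential kernel is thus $0$ when $\Sigma$ is known and $1$ when it is not.
- For any finitely supported prior on $\Sigma$, we show that the posterior predictive law after a random number of at most $q$ noisy samples is within expected relative entropy $\tilde O(M/q)$ of a Gaussian. Parameter counting gives only $\tilde O(M^2/q)$.

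## 2 Related Work

Information gain bounds for the componentwise order were proved by Zuluaga et al. (2016) and, for dependent objectives, by Nika et al. (2025). Ararat and Tekin (2023) and Karagözlü et al. (2024) treat cones with unrelated arms. The former give lower bounds in terms of the number of arms and the ordering complexity. Those bounds use fixed mean vectors, so they do not cover algorithms that only need to succeed under a GP prior. Berkenkamp et al. (2019) and Ziomek et al. (2024) study unknown hyperparameters for one objective. Koltchinskii (2017) estimates smooth functionals of a covariance when the sample size exceeds the dimension. Our functionals are only Lipschitz, and the dimension may be much larger than the number of designs.

Our proofs adapt several earlier ideas.

- Sampling by maximum variance is analyzed by Vakili et al. (2021).
- Relative entropy is bounded through Stein kernels by Nourdin et al. (2014) and Ledoux et al. (2015). Lemma 3 is a log-determinant counterpart, proved by the transport method of Cordero-Erausquin (2002) and Serre (2018).
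- Conditioning on a random number of observations is the pinning argument of Montanari (2008) and Raghavendra and Tan (2012).
- Lemma 4 follows the hypercontractive sampling argument of Klartag and Regev (2011). Passing a test by a minimax argument is due to Sandroni (2003).
- The lower bounds use moment matching for the $\ell_1$ norm (Lepski et al., 1999; Cai and Low, 2011) and change of measure for bandits (Mannor and Tsitsiklis, 2004).

**Table 1.** Bounds in units of $d_C^2/\epsilon^2$, for fixed noise and up to logarithms. The information gains $\Psi$ and $\Gamma$ are defined in Section 3.3.

| Paper | $\Sigma$ | General design kernel | Squared exponential | $K$ independent designs |
|---|---|---|---|---|
| Korkmaz et al. (2024) | known | $M^2\Psi$ | $M^2$ | $M^2K$ |
| This work | known | $\Gamma$ | $1$ | $K$ (tight) |
| This work | unknown | $\Gamma+M$ | $M$ (tight) | $K+M$ (tight) |

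## 3 Background and problem definition

Let $\mathcal X$ be a set of $K\ge2$ designs and let $f:\mathcal X\to\mathbb R^M$. An evaluation of $x$ returns $f(x)$ plus independent $\mathcal N(0,\sigma^2I)$ noise. Norms without a subscript are Euclidean, $\mathbb B(r)$ is the centered ball of radius $r$, and $\lesssim$ hides absolute constants.

### 3.1 Partial order induced by a cone

Let $C=\{z:w_n^\top z\ge0,\ n\in[N]\}$ be a pointed cone with nonempty interior, where $\|w_n\|=1$. The Pareto set $P^*$ consists of the designs $x$ for which no $x'$ has $f(x')-f(x)\in C\setminus\{0\}$. The ordering hardness is

$$d_C=\min\{\|z\|:w_n^\top z\ge1\text{ for all }n\}.$$

### 3.2 $(\epsilon,\delta)$-PAC Pareto set

The gap $m(x,x')$ is the least $\|u\|$ over $u\in C$ with $f(x')-f(x)-u\notin\operatorname{int}C$. As shown by Ararat and Tekin (2023),

$$
m(x,x')=\phi(f(x')-f(x)),\qquad \phi(z)=\min_n\frac{(w_n^\top z)^+}{\alpha_n},\qquad \alpha_n=\max_{u\in\mathbb B(1)\cap C}w_n^\top u .
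$$

Normalizing the minimizer in the definition of $d_C$ gives $\alpha_n\ge1/d_C$. Hence $\phi$ is $d_C$-Lipschitz.

**Definition 1** (Korkmaz et al., 2024). A set $P\subseteq\mathcal X$ is *successful* if

(i) for every $x^*\in P^*$ there are $x\in P$ and $u\in\mathbb B(\epsilon)\cap C$ with $f(x)+u-f(x^*)\in C$, and

(ii) $m(x,x^*)\le2\epsilon$ for all $x\in P$ and $x^*\in P^*$.

An algorithm is *$(\epsilon,\delta)$-PAC with $T$ evaluations* if, with probability at least $1-\delta$, it stops within $T$ evaluations and returns a successful set. The probability includes the draw of $f$.

### 3.3 Modeling of the objective function

The function $f$ is a centered GP with $\operatorname{Cov}(f(x),f(x'))=\tilde k(x,x')\Sigma$. The design kernel satisfies $\tilde k(x,x)\le1$, and $\Sigma$ belongs to

$$\mathcal S=\{\Sigma\succeq0:\Sigma_{ii}\le1\text{ for all }i\}.$$

The learner always knows $\tilde k$, $\sigma$ and $C$. We put $H=\sigma^2d_C^2/\epsilon^2$ and assume $H\ge1$.

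**Definition 2.** With repetitions allowed, let

$$\Gamma_t=\max_{x_1,\dots,x_t\in\mathcal X}\tfrac12\ln\det\big(I+M\sigma^{-2}[\tilde k(x_i,x_j)]_{i,j\le t}\big).$$

Define $\Psi_t$ in the same way, with $1$ in place of $M$.

The factor $M$ is the largest possible eigenvalue of $\Sigma$. We have $\Gamma_t\le\min\{M\Psi_t,\Psi_{Mt}\}$. Thus $\Gamma_t$ depends on $M$ only polylogarithmically for squared exponential kernels, although it can depend polynomially on $M$ for Matérn kernels.

In this notation, VOGP is guaranteed to stop once $t$ exceeds $HM\gamma_t$ times a logarithm and a constant depending on $\sigma$. Here $\gamma_t\le M\Psi_t$ is the multi-output information gain, with equality for $\Sigma=I$.

## 4 Method

The algorithm takes a power of two $t$ as input. Set

$$
J=\max\{1,\lceil\log_2(Mt/\sigma^2)\rceil\},\qquad s_j=2^{-j}M\quad(0\le j\le J),
$$

$$
L=\ln\frac{2KMt(1+\sigma^{-2})}{\delta},\qquad \delta'=\frac{\delta}{3K^2}.
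$$

Let $b$ be the smallest odd integer that is at least $8\ln(1/\delta')$. The algorithm has three phases.

### 4.1 Evaluating

For every $j\in\{0,\dots,J\}$ and $k\in\{1,2,4,\dots,t\}$, perform the following *run* $(j,k)$. Select $k$ designs in turn and evaluate each of them $t/k$ times. Each selected design maximizes the posterior variance of a scalar GP with kernel $s_j\tilde k$, given the earlier evaluations of this run.

The schedule does not depend on the observations. It uses $T\lesssim L^2t$ evaluations, at designs $x_1,\dots,x_T$.

### 4.2 Modeling

Let $\lambda_i$ be the positive eigenvalues of $\sigma^{-2}[\tilde k(x_a,x_{a'})]_{a,a'\le T}$, with orthonormal eigenvectors $e_i$. The vectors

$$z_i=(\sigma^2\lambda_i)^{-1/2}\sum_a e_i(a)f(x_a)$$

are independent $\mathcal N(0,\Sigma)$. The same combinations of the observations reveal each $z_i$ with independent $\mathcal N(0,\lambda_i^{-1}I)$ noise.

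Fix an ordered pair $x\ne x'$. Gaussian regression gives

$$z:=f(x')-f(x)=\sum_ic_iz_i+z_\perp,$$

where $z_\perp\sim\mathcal N(0,c_\perp^2\Sigma)$ is independent of the $z_i$ and the noise. The coefficients do not depend on $\Sigma$, and $c_\perp^2+\sum_ic_i^2\le4$.

Put $i$ in the group $I_l$ if $l$ is the largest index in $\{0,\dots,J\}$ with $s_l\lambda_i\ge1$. Indices with $s_0\lambda_i<1$ are not used. Add independent noise so that all observations in $I_l$ have noise variance exactly $s_l$.

Next, transform these observations by an orthogonal matrix whose first row is parallel to $(c_i)_{i\in I_l}$. With $a_l^2=\sum_{i\in I_l}c_i^2$, this gives

$$\sum_{i\in I_l}c_iz_i=a_l\zeta_l,\qquad \zeta_l\sim\mathcal N(0,\Sigma).$$

The first transformed observation, denoted $u_{l,l}$, is $\zeta_l$ plus $\mathcal N(0,s_lI)$ noise. We call the other $|I_l|-1$ transformed observations *auxiliary*. They are independent $\mathcal N(0,\Sigma+s_lI)$ vectors, independent of all pairs $(\zeta_{l'},u_{l',l'})$.

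If $I_l$ is empty, set $a_l=0$ and let $(\zeta_l,u_{l,l})$ be a fictitious independent pair with the same law. The algorithm does not use it.

### 4.3 Pareto identification

For $A\in\mathcal S$, put $R_l=(A+s_JI)(A+s_lI)^{-1}$. Let $\Phi^A$ be the mean of $\phi$ under

$$\mathcal N\Big(\sum_la_lR_lu_{l,l},\ \sum_la_l^2(s_l-s_J)R_l\Big).$$

Form $b$ disjoint *batches*, each containing $q_l=\lfloor(|I_l|-1)^+/b\rfloor$ auxiliary vectors from every group $l$. Apply the selection rule of Lemma 5 independently to the batches, obtaining $A_1,\dots,A_b$. Let $\hat m(x,x')$ be the median of $\Phi^{A_1},\dots,\Phi^{A_b}$. After treating all pairs, return

$$\hat P=\{x:\hat m(x,x')\le\epsilon\text{ for all }x'\ne x\}. \tag{2}$$

Suppose that $|\hat m-m|\le\epsilon$ for all pairs. Then $\hat P\supseteq P^*$, and all gaps of returned designs are at most $2\epsilon$. Hence $\hat P$ is successful.

## 5 Main theoretical results and analysis

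We state the upper bounds first. Below, $c_1,c_2,M_0,K_0$ are positive absolute constants.

**Theorem 1.** *Let $C$ and $\tilde k$ be arbitrary, and let $t$ be a power of two.*

*(a) If $\Sigma$ is known and $t\ge32H\Gamma_t\ln(2K^2/\delta)$, there is an $(\epsilon,\delta)$-PAC algorithm with $t$ evaluations.*

*(b) If $t\ge c_1H(L^3\Gamma_t+L^{13}M)$, the algorithm of Section 4, which does not know $\Sigma$, is $(\epsilon,\delta)$-PAC with $c_1L^2t$ evaluations for every $\Sigma\in\mathcal S$.*

Part (a) holds because a Lipschitz function concentrates under a Gaussian posterior. For part (b), we split the uncertainty into scales. At each scale, the evaluation schedule balances the remaining variance against the number of auxiliary vectors. That number in turn controls how far from Gaussian the posterior predictive law can be, under any prior on $\Sigma$. A minimax argument then removes the prior.

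For the lower bounds, let

$$\varrho=\max_{x,x'}\big(\tilde k(x,x)+\tilde k(x',x')-2\tilde k(x,x')\big)^{1/2}\le2.$$

**Theorem 2.** *Let $C=C_{M,d}$, for which $d_C=\sqrt{1+d^2}$, and let $\delta\le1/10$.*

*(a) Let $\mathcal X$ and $\tilde k$ be arbitrary, $M\ge M_0$ and $0<\epsilon\le c_2\varrho/\ln^2M$. An algorithm that does not know $\Sigma$ and is $(\epsilon,\delta)$-PAC with $T$ evaluations for all $\Sigma\in\mathcal S$ has*

$$T\ge c_2\,\varrho^2HM/\ln^2M.$$

*(b) Let $\tilde k(x,x')=\mathbf 1\{x=x'\}$, $K\ge K_0$, $M\ge2$ and $\epsilon\le1/(50\ln K)$. There is $\Sigma\in\mathcal S$ for which every $(\epsilon,\delta)$-PAC algorithm, even one that knows $\Sigma$, has*

$$T\ge c_2\,HK/\ln^3K.$$

For a fixed squared exponential kernel on a bounded subset of $\mathbb R^D$ and fixed $\sigma$, we have $\Psi_t=O(\ln^{D+1}t)$ (Srinivas et al., 2012). For independent designs, $\Gamma_t\le\frac K2\ln(1+Mt/\sigma^2)$. This gives the following rates, where tildes hide powers of $\ln(KMH)$.

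**Corollary 1.** *Fix $\sigma$ and $\delta\le1/10$, and consider $C_{M,d}$ in the parameter ranges of Theorem 2.*

- *For a squared exponential kernel with $\varrho$ bounded below, the optimal worst-case sample complexity is $\tilde O(H)$ for known $\Sigma$ and $\tilde\Theta(HM)$ for unknown $\Sigma$.*
- *For independent designs, it is $\tilde\Theta(HK)$ for known $\Sigma$ and $\tilde\Theta(H(K+M))$ for unknown $\Sigma$.*

**Remark 1.** These rates are below the cost of estimating $f$. With independent designs and $\Sigma=I$, the posterior covariance of $f(x)$ after $n$ evaluations of $x$ is $\sigma^2I/(n+\sigma^2)$. For small $\epsilon$, locating every $f(x)$ within $\epsilon/d_C$ therefore takes order $HMK$ evaluations.

**Remark 2.** Theorem 2(a) requires many facets. After run $(0,t)$, predict each coordinate of $f$ by the posterior mean for the kernel $M\tilde k$. For every $\Sigma\in\mathcal S$, the error along each $w_n$ is centered Gaussian with variance at most $4\sigma^2\Gamma_t/t$, by the proof of Lemma 1. A union bound shows that $t$ of order $H\Gamma_t\ln(NK/\delta)$ suffices. For the cone (1), this simple bound is again a product of $M$ and $\Gamma_t$.

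### 5.1 Proof of Theorem 1

We use Gaussian concentration (Boucheron et al., 2013). If $X$ is Gaussian with covariance at most $vI$ and $\psi$ is $a$-Lipschitz, then

$$\mathbb P(|\psi(X)-\mathbb E\psi(X)|>u)\le2e^{-u^2/(2a^2v)}. \tag{3}$$

Let $v_j$ be the largest posterior variance of the scalar GP with kernel $s_j\tilde k$, given all $T$ evaluations. Let

$$n_j=\#\{i:s_j\lambda_i\ge1\}=\sum_{l\ge j}|I_l|.$$

The first lemma shows that a large remaining variance forces many accurately observed vectors.

**Lemma 1.** *If $t\ge2\Gamma_t$, then $v_j\le\frac{\sigma^2}{t}\min\{4\Gamma_t,\ 10L(n_j+1)\}$ for all $j$.*

*Proof.* Let $G$ be the $t\times t$ matrix of $\tilde k$ on the evaluations of run $(j,k)$. Each selected design has variance at least $v_j$ when it is selected. The chain rule for Gaussian mutual information gives

$$k\ln\Big(1+\frac{tv_j}{k\sigma^2}\Big)\le\ln\det(I+s_j\sigma^{-2}G). \tag{4}$$

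For $k=t$, the right side is at most $2\Gamma_t\le t$. Hence $v_j\le4\sigma^2\Gamma_t/t\le2\sigma^2$. This also proves the second bound when $L(n_j+1)>t$.

Otherwise, choose a power of two $k\le t$ with $L(n_j+1)\le k\le2L(n_j+1)$. The matrix $s_j\sigma^{-2}G$ has rank at most $k$ and trace at most $Mt/\sigma^2$. By interlacing, at most $n_j$ of its eigenvalues are $1$ or larger. The right side of (4) is therefore at most $k\ln2+n_jL\le k\ln(2e)$. Thus $v_j\le(2e-1)k\sigma^2/t$. ∎

*Proof of Theorem 1(a).* Perform only run $(0,t)$. The first part of the proof of Lemma 1 applies to this run alone, and bounds the posterior variance for $M\tilde k$ by $4\sigma^2\Gamma_t/t$.

In an eigenbasis of $\Sigma$, the coordinates of $f$ are independent GPs with kernels $a\tilde k$, $a\le M$. Posterior variance is nondecreasing in $a$. So the posterior covariance of $f(x')-f(x)$ is at most $(16\sigma^2\Gamma_t/t)I$.

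Let $\hat m$ be the posterior mean of $m$. By (3), each pair has error above $\epsilon$ with probability at most $2e^{-t/(32H\Gamma_t)}\le\delta/K^2$. Return (2). ∎

We turn to part (b) and fix a pair $x\ne x'$. Under the scalar kernel $s_j\tilde k$, the posterior variance of the difference at these designs is

$$s_jc_\perp^2+\sum_i\frac{s_jc_i^2}{1+s_j\lambda_i}\le4v_j.$$

Consequently,

$$s_j\Big(c_\perp^2+\sum_{i:\,s_j\lambda_i<1}c_i^2\Big)\le8v_j,\qquad\text{and so}\qquad s_j\sum_{l<j}a_l^2\le8v_j. \tag{5}$$

Write the noise in $u_{l,l}$ as $B_l(s_l)$, where the $B_l$ are independent Brownian motions in $\mathbb R^M$. Define

$$u_{l,j}=\zeta_l+B_l(s_j)\quad(l\le j\le J),\qquad U_j=(u_{l,\max\{l,j\}})_{l=0}^J,\qquad \tilde z=\sum_la_lu_{l,J}.$$

The array $\omega=(u_{l,j})$ is centered Gaussian and independent of the auxiliary vectors. Denote its law by $P_\Sigma$.

Under $P_A$, for $l\le j\le j'$, the law of $u_{l,j'}$ given $u_{l,j}$ is

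$$\mathcal N\big(Ru_{l,j},(s_j-s_{j'})R\big),\qquad R=(A+s_{j'}I)(A+s_jI)^{-1},\quad 0\preceq R\preceq I. \tag{6}$$

Using these conditional laws, set

$$\Phi_j^A=\mathbb E_A[\phi(\tilde z)\mid U_j],\qquad D_j^A=\Phi_j^A-\Phi_{j-1}^A.$$

Then $\Phi_0^A=\Phi^A$, and for every $\omega$,

$$\phi(\tilde z)-\Phi^A=\sum_{j=1}^JD_j^A. \tag{7}$$

**Lemma 2.** *For every $A\in\mathcal S$, $\Theta>0$, $j\in[J]$ and every value of $U_{j-1}$,*

$$P_A\big(|D_j^A|>4d_C\sqrt{v_j\Theta}\ \big|\ U_{j-1}\big)\le2e^{-\Theta}.$$

*Proof.* The array $U_{j-1}$ is obtained from $U_j$ by adding independent noise to $(u_{l,j})_{l<j}$. Thus $\Phi_{j-1}^A=\mathbb E_A[\Phi_j^A\mid U_{j-1}]$. By (6), $(u_{l,j})_{l<j}$ is conditionally Gaussian with covariance at most $s_jI$. Also by (6), $\Phi_j^A$ is $d_C(\sum_{l<j}a_l^2)^{1/2}$-Lipschitz in these variables. Apply (3) and (5). ∎

Lemma 2 concerns the candidate law $P_A$, whereas the data follow $P_\Sigma$. The next three lemmas choose $A$ so that these particular rare events remain rare under $P_\Sigma$. We write $h$ for differential entropy and $\mathrm I$ for mutual information.

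**Lemma 3.** *Let $S$ be a random positive definite $n\times n$ matrix with finitely many values, and let $X\mid S\sim\mathcal N(0,S)$. Then*

$$h(X)\ge\frac n2\ln(2\pi e)+\mathbb E\ln\det\mathbb E[S\mid X]-\frac12\ln\det\mathbb ES.$$

*Proof.* An invertible linear map of $X$ changes both sides equally, so assume $\mathbb ES=I$. Let $p$ be the density of $X$ and let $\tau(x)=\mathbb E[S\mid X=x]$. The function $\tau$ is smooth, bounded and positive definite. The density $p_S$ of $\mathcal N(0,S)$ satisfies $S\nabla p_S=-xp_S$. Averaging over $S$ gives $\operatorname{div}(p\tau)=-xp$.

Let $\gamma$ be the standard Gaussian density. By Brenier (1991), there is a convex function $\varphi$ with $\nabla\varphi(X)\sim\gamma$. By McCann (1997),

$$p=\gamma(\nabla\varphi)\det\nabla^2\varphi\quad\text{almost everywhere},$$

where $\nabla^2\varphi$ is the absolutely continuous part of the distributional Hessian. Therefore

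$$\mathbb E\ln\det\nabla^2\varphi(X)=\frac n2\ln(2\pi e)-h(X). \tag{8}$$

The singular part of the Hessian is positive semidefinite. For a smooth compactly supported $\psi\ge0$, integration by parts thus gives

$$\int\psi\operatorname{tr}(\tau\nabla^2\varphi)\,p\le\int\psi\,x^\top\nabla\varphi\,p-\int\nabla\varphi^\top\tau\nabla\psi\,p.$$

Let $\psi\uparrow1$ with $\|\nabla\psi\|_\infty\to0$. By Cauchy–Schwarz,

$$\mathbb E\operatorname{tr}(\tau\nabla^2\varphi)\le\mathbb E[X^\top\nabla\varphi(X)]\le n.$$

Finally, $\ln\det\tau+\ln\det\nabla^2\varphi\le\operatorname{tr}(\tau\nabla^2\varphi)-n$, since both matrices are positive definite. Take expectations and use (8). ∎

Entropy bounds alone give constant failure probabilities. The following lemma lets us detect events of exponentially small probability with few additional samples.

**Lemma 4.** *Let $\omega^1,\dots,\omega^r$ be independent copies of a centered Gaussian vector. Let $E$ have probability $p\ge e^{-\kappa}$ under its law, and suppose $r\ge2\kappa^2$. Let $\mu$ be the fraction of $\theta\in\{\pm r^{-1/2}\}^r$ with $\sum_i\theta_i\omega^i\in E$. Then $\mathbb P(\mu\ge e^{-\kappa}/2)\ge1/24$.*

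*Proof.* We have $\mathbb E\mu=p$. The combinations for $\theta$ and $\theta'$ have correlation $\rho=\theta^\top\theta'$. By Gaussian hypercontractivity (Nelson, 1973), both lie in $E$ with probability at most

$$p^{2/(1+|\rho|)}\le p^2e^{2\kappa|\rho|}.$$

For independent uniform $\theta,\theta'$, the number $\rho$ is an average of $r$ independent signs. Hence $\mathbb E\mu^2\le2e^{2\kappa^2/r}p^2\le6p^2$. The Paley–Zygmund inequality gives $\mathbb P(\mu\ge p/2)\ge1/24$. ∎

We now fix the parameters

$$\kappa=\ln(2bJ/\delta'),\qquad r=\lceil2\kappa^2\rceil,\qquad \ell=\ln(1+1/s_J),\qquad \bar q_j=1+\max_{l\ge j}q_l,$$

$$\eta_j=\frac{rJ\,(r(J+1)+2)\,M\ell}{\bar q_j},\qquad \Theta_j=\kappa+2+200J(\eta_j+1).$$

Let $E_j(A)=\{\omega:|D_j^A|>4d_C\sqrt{v_j\Theta_j}\}$. Call $A$ *adequate for $\Sigma$* if $P_\Sigma(E_j(A))\le2e^{-\kappa}$ for all $j\in[J]$.

**Lemma 5.** *There is a randomized rule that maps a batch to a matrix $A\in\mathcal S$ such that, for every $\Sigma\in\mathcal S$, the matrix $A$ is adequate for $\Sigma$ with probability at least $3/4$.*

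*Proof.* First let $\Sigma$ have a finitely supported prior on $\mathcal S$. Given $\Sigma$, draw the following independently:

- for each $l$, vectors $y_{l,1},\dots,y_{l,q_l+1}\sim\mathcal N(0,\Sigma+s_lI)$, of which the first $q_l$ belong to the batch;
- a collection $W=(\omega^1,\dots,\omega^r)$ of samples from $P_\Sigma$, used only in the analysis.

Choose independent indices $i_l$ uniformly from $\{0,\dots,q_l\}$. Let $Y$ consist of these indices and the first $i_l$ vectors of each group $l$. Our rule for this prior is $A=\mathbb E[\Sigma\mid Y]$.

For a random variable $Z$, define

$$\Lambda_j(Z)=\mathbb E\ln\det(\mathbb E[\Sigma\mid Z]+s_jI).$$

By concavity, $\Lambda_j$ does not increase when information is added. Its values lie in $[M\ln s_j,M\ln(1+s_j)]$, an interval of length at most $M\ell$.

Suppose that, given $(Z,\Sigma)$, the array $X$ consists of $p$ independent $\mathcal N(0,\Sigma+s_jI)$ vectors. Put $h_0=M\ln(2\pi e)$. Lemma 3 and the Gaussian maximum entropy bound, both applied conditionally on $Z$, give

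$$h_0+2\Lambda_j(Z,X)-\Lambda_j(Z)\ \le\ \frac2p\,h(X\mid Z)\ \le\ h_0+\Lambda_j(Z). \tag{9}$$

*Step 1: revealing $W$ changes $\Lambda_j$ little.* Let $G_j=\Lambda_j(Y)-\Lambda_j(Y,W)$. Fix $l$ and let $y=y_{l,i_l+1}$. The two sides of (9) give

$$2\,\mathrm I(y;W\mid Y)=2h(y\mid Y)-2h(y\mid Y,W)\ge2\Lambda_l(Y,y)-\Lambda_l(Y)-\Lambda_l(Y,W).$$

Equivalently,

$$G_l\le2\,\mathrm I(y;W\mid Y)+2\big[\Lambda_l(Y)-\Lambda_l(Y,y)\big].$$

Both terms are averages over $i_l$. The bracket telescopes and is at most $M\ell/(q_l+1)$. By the chain rule and conditional independence given $\Sigma$,

$$\mathrm I(y;W\mid Y)\le\frac{\mathrm I(\Sigma;W)}{q_l+1}.$$

The collection $W$ is obtained by adding independent noise to $r(J+1)$ vectors with conditional law $\mathcal N(0,\Sigma+s_JI)$. Each of them carries at most $M\ell/2$ nats about $\Sigma$. Thus

$$G_l\le\frac{(r(J+1)+2)M\ell}{q_l+1}.$$

For $l\ge j$, the function

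$$B\mapsto\ln\det(B+s_lI)-\ln\det(B+s_jI)=-\int_{s_l}^{s_j}\operatorname{tr}\big[(B+sI)^{-1}\big]\,ds$$

is concave. Jensen's inequality gives $G_j\le G_l$, and hence $rJG_j\le\eta_j$.

*Step 2: the predictive law is close to a Gaussian.* Fix $j\in[J]$. From all $r$ samples in $W$, collect

$$X=(u_{l,j})_{l<j},\qquad F=(u_{l,l})_{l\ge j},\qquad V=(u_{l,j-1}-u_{l,j})_{l<j}.$$

Here $X$ contains $p=rj$ vectors, and $V$ is independent of $(\Sigma,Y,F,X)$.

Let $\mathbb P$ be the law of $(Y,F,V,X)$. Define $\mathbb Q$ by keeping the law of $(Y,F,V)$ and drawing the vectors in $X$ conditionally independently from $\mathcal N(0,A+s_jI)$.

Under $\mathbb P$, each vector in $X$ has second moment $A+s_jI$ given $Y$. Using (9),

$$
\begin{aligned}
\mathrm{KL}(\mathbb P\|\mathbb Q)&=\tfrac p2\big(h_0+\Lambda_j(Y)\big)-h(X\mid Y,F)\\
&\le\tfrac p2\big[\Lambda_j(Y)+\Lambda_j(Y,F)-2\Lambda_j(Y,F,X)\big]\le pG_j\le\eta_j.
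\end{aligned}
$$

*Step 3: transferring the rare event.* Let $\mu$ be the fraction in Lemma 4 for $E=E_j(A)$. It is a function of $(Y,F,V,X)$. Let $\mathcal E=\{\mu\ge e^{-\kappa}/2\}$.

Fix $\theta$ and condition on $(Y,F)$. Under $\mathbb Q$, the $\theta$-combinations of $X$ and $V$ have the same law as the corresponding parts of $\omega$ under $P_A$. Under $P_A$, these parts are independent of $(u_{l,l})_{l\ge j}$. Since Lemma 2 holds for every value of $U_{j-1}$, we get $\mathbb E_{\mathbb Q}\mu\le2e^{-\Theta_j}$. Markov's inequality gives

$$\mathbb Q(\mathcal E)\le4e^{\kappa-\Theta_j}\le e^{-200J(\eta_j+1)}.$$

By data processing, $\mathbb P(\mathcal E)\ln(1/\mathbb Q(\mathcal E))\le\eta_j+\ln2$. Thus $\mathbb P(\mathcal E)\le1/(200J)$.

On the other hand, Lemma 4, applied conditionally on $(\Sigma,Y)$, gives

$$\mathbb P(\mathcal E)\ge\tfrac1{24}\Pr\big[P_\Sigma(E_j(A))\ge e^{-\kappa}\big].$$

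Summing over $j$,

$$\Pr\Big[\max_jP_\Sigma(E_j(A))\ge e^{-\kappa}\Big]\le0.12. \tag{10}$$

*Step 4: removing the prior.* The law $P_\Sigma$ and the law of a batch are nondegenerate Gaussians, so they are continuous in $\Sigma$ in total variation. By compactness, there is a finite $\mathcal S_0\subset\mathcal S$ that simultaneously approximates these two laws within $e^{-\kappa}$ and $0.1$, respectively, for every $\Sigma\in\mathcal S$.

Associate with each randomized rule the vector of probabilities of the event in (10), indexed by $\Sigma\in\mathcal S_0$. These vectors form a convex set. If it missed $(-\infty,0.15)^{\mathcal S_0}$, a separating hyperplane would give a prior on $\mathcal S_0$ contradicting (10). So some rule has probability below $0.15$ throughout $\mathcal S_0$.

Passing to an arbitrary $\Sigma\in\mathcal S$ raises this probability by at most $0.1$ and the threshold by at most $e^{-\kappa}$. ∎

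*Proof of Theorem 1(b).* For $c_1\ge2$ we have $t\ge2\Gamma_t$, so Lemma 1 applies. By Lemma 5 and Hoeffding's inequality, most of $A_1,\dots,A_b$ are adequate, except with probability $e^{-b/8}\le\delta'$.

These matrices are independent of $\omega$. Hence the probability that $\omega\in E_j(A_i)$ for some $j$ and some adequate $A_i$ is at most $2bJe^{-\kappa}=\delta'$. Outside these two events, (7) gives

$$|\hat m(x,x')-\phi(\tilde z)|\le4d_C\sum_{j=1}^J\sqrt{v_j\Theta_j}. \tag{11}$$

We have $J,b,\kappa,\ell\lesssim L$ and $r\lesssim L^2$. Since $|I_l|\le b(q_l+1)$, also $n_j+1\lesssim L^2\bar q_j$. Therefore

$$\Theta_j\lesssim L+\frac{L^{10}M}{n_j+1}.$$

Multiply the first term by the first bound of Lemma 1 and the second term by the second bound. The factor $n_j+1$ cancels, leaving

$$v_j\Theta_j\lesssim\frac{\sigma^2}{t}\big(L\Gamma_t+L^{11}M\big). \tag{12}$$

Finally,

$$z-\tilde z=z_\perp+\sum_{i:\,s_0\lambda_i<1}c_iz_i-\sum_la_lB_l(s_J)$$

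is centered Gaussian. By (5), $\operatorname{tr}\Sigma\le s_0$ and $s_J\le\sigma^2/t$, its mean squared norm is at most $8v_0+4M\sigma^2/t$. By (3), $\|z-\tilde z\|^2\lesssim L\sigma^2(\Gamma_t+M)/t$ except with probability $\delta'$.

Together with (11) and (12), this shows that, with probability at least $1-3\delta'$,

$$|\hat m(x,x')-m(x,x')|^2\lesssim\frac{\sigma^2d_C^2}{t}\big(L^3\Gamma_t+L^{13}M\big).$$

For large $c_1$, the error is at most $\epsilon$. A union bound over the pairs completes the proof. ∎

### 5.2 Proof of Theorem 2

Put $n=M-1$. The unit facet normals of $C_{M,d}$ are $(1,-d\varsigma/\sqrt n)/\sqrt{1+d^2}$, for $\varsigma\in\{\pm1\}^n$. In the definition of $d_C$, averaging the constraints for $\varsigma$ and $-\varsigma$ forces $z_0\ge\sqrt{1+d^2}$. The point $(\sqrt{1+d^2},0)$ is feasible. Hence $d_C=\sqrt{1+d^2}\le\sqrt2\,d$.

Let $\chi(z_0,z')=z_0-d\|z'\|_1/\sqrt n$, so that $C=\{\chi\ge0\}$ and $\operatorname{int}C=\{\chi>0\}$.

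**Lemma 6.** *If $P$ is successful, then for every $x'\in\mathcal X$:*

*(a) some $x\in P$ has $\chi(f(x)-f(x'))\ge-2\epsilon$;*

*(b) every $x\in P$ has $\chi(f(x')-f(x))\le4\epsilon$.*

*Proof.* For $u\in C$, the triangle inequality gives

$$0\le\chi(z+u)-\chi(z)\le2u_0\le2\|u\|.$$

Every design is weakly dominated by a Pareto design. By the left inequality, it suffices to consider $x'\in P^*$. The upper bound then turns conditions (i) and (ii) into (a) and (b). ∎

*Proof of Theorem 2(a).* We construct two priors on rank-one covariances. With high probability, the first makes the designs totally ordered, and the second makes distinct objective vectors incomparable.

*The two priors.* Let $k=\lceil\ln M\rceil$. Let $S$ and $\Pi$ be the sum and the product of $2k$ independent uniform signs. The second difference of $i\mapsto|2k-2i|$ is $4$ at $i=k$ and $0$ elsewhere. Hence

$$\Delta:=\big|\mathbb E[|S|\Pi]\big|=4^{-k}\Big|\sum_i(-1)^i\binom{2k}{i}|2k-2i|\Big|=4^{1-k}\binom{2k-2}{k-1}\ge\frac1{2\sqrt k}.$$

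Put $\nu=\mathbb E|S|$. Conditioning on the two values of $\Pi$ gives laws $\pi_0$ and $\pi_1$ of $S$ under which $|S|$ has mean $\nu-\Delta$ and $\nu+\Delta$, respectively.

Under hypothesis $i\in\{0,1\}$, draw $\xi\sim\pi_i^{\otimes n}$. By Chebyshev's inequality, except with probability $64k^3/n$,

$$\nu-\|\xi\|_1/n\ge\Delta/2\ \text{ if }i=0,\qquad \nu-\|\xi\|_1/n\le-\Delta/2\ \text{ if }i=1. \tag{13}$$

These hypotheses are hard to distinguish in noise. Add independent $\mathcal N(0,4)$ noise to each sign, and let $p_\pm$ be the density of $\mathcal N(\pm1,4)$. Given $\Pi=\pm1$, the joint density of the noisy signs is

$$\Big(\frac{p_++p_-}2\Big)^{\otimes2k}\pm\Big(\frac{p_+-p_-}2\Big)^{\otimes2k}.$$

Since $\|p_+-p_-\|_1/2\le1/2$, their total variation distance is at most $4^{-k}$. Summing the noisy signs shows that the two laws of

$$\xi+\mathcal N(0,8kI) \tag{14}$$

are within total variation $n4^{-k}$, which tends to zero as $M\to\infty$.

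*The objective function.* Let $g$ be an independent scalar GP with kernel $\tilde k$. Let $R=\max g-\min g$, with median $\mu$. Considering a pair that attains $\varrho$ gives $\mu\ge2\varrho/3$.

The range $R$ is a $\varrho$-Lipschitz function of a standard Gaussian vector. Gaussian isoperimetry gives $\mathbb P(R>\mu+2\varrho)<0.023$. For a fixed design $x_0$, $\mathbb P(|g(x_0)|>2)<0.046$. Since $2+\mu+2\varrho\le11\mu/\varrho$, the event

$$\mathcal G=\{R\ge\mu,\ \|g\|_\infty\le11\mu/\varrho\}$$

has probability at least $0.43$. Set

$$a=\frac{13\epsilon}{\mu\Delta},\qquad \vartheta=\Big(\nu,\frac{\xi}{d\sqrt n}\Big),\qquad f(x)=a\,g(x)\,\vartheta.$$

Given $\xi$, this is the separable model with $\Sigma=a^2\vartheta\vartheta^\top$. Its diagonal entries are at most $(2ka)^2$, which is at most $1$ when $c_2$ is small. Whenever $g(x')\ge g(x)$,

$$\chi(f(x')-f(x))=a\,(g(x')-g(x))\,(\nu-\|\xi\|_1/n).$$

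Suppose that (13) holds and $P$ is successful.

- Under hypothesis $0$, Lemma 6(b) at a maximizer of $g$ shows that every $x\in P$ has $\max g-g(x)\le8\mu/13$.
- Under hypothesis $1$, Lemma 6(a) at a minimizer of $g$ shows that some $x\in P$ has $g(x)-\min g\le4\mu/13$.

On $\mathcal G$, these conclusions are incompatible.

*Indistinguishability.* Condition on $g\in\mathcal G$. The first coordinate of an evaluation does not depend on $\xi$. The other coordinates are a known multiple of $\xi$ plus noise, and the multiple has absolute value at most

$$\beta=\frac{286\sqrt k\,\epsilon}{\varrho d\sqrt n}.$$

An adaptively chosen evaluation can thus be simulated from a fresh copy of $\beta\xi+\mathcal N(0,\sigma^2I)$, by scaling and adding noise. The average of $T$ such copies is a sufficient statistic. So if $T\le\sigma^2/(8k\beta^2)$, the first $T$ rounds of any algorithm can be simulated from (14).

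In that case, the failure probabilities under the two hypotheses sum to at least

$$0.43\,\big(1-n4^{-k}-128k^3/n\big),$$

which exceeds $0.2$ for large $M$. Some fixed $\Sigma\in\mathcal S$ then has failure probability above $1/10$. Therefore

$$T>\frac{\sigma^2}{8k\beta^2}\gtrsim\frac{\varrho^2HM}{\ln^2M}.\qquad∎$$

*Proof of Theorem 2(b).* Let $g_x,u_x$, for $x\in\mathcal X$, be independent standard Gaussians. Set

$$a=50\epsilon\ln K,\qquad f(x)=\Big(5\epsilon g_x,\ \frac{a\,u_x}{d\sqrt n}\mathbf 1\Big).$$

This is a separable model with a fixed $\Sigma\in\mathcal S$, and

$$\chi(f(x')-f(x))=5\epsilon(g_{x'}-g_x)-a|u_{x'}-u_x|.$$

Define $\theta_1>\theta_2$ by $\mathbb P(u_x>\theta_i)=i/K$. Mills' ratio gives $(\theta_1-\theta_2)\sqrt{\ln K}\to(\ln2)/\sqrt2>0.49$. As $K\to\infty$, the following events hold together with probability $1-1/e-o(1)$:

1. $\max_xu_x>\theta_1$.
2. $\max_xg_x-\min_xg_x\le3\sqrt{\ln K}$.
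3. Each of $\lceil200\ln K\rceil$ equal subintervals of $[-2,2]$ contains some $u_{x'}$ with $g_{x'}>3$.
4. At least $0.9K$ designs have $|u_x|\le2$ and $g_x\le2$.

Indeed, the first event has probability at least $1-1/e$. The second and third have probability tending to one by union bounds. The fourth follows from the law of large numbers, since each design qualifies with probability above $0.93$.

Suppose these events hold and $P$ is successful. For each design $x$ in item 4, item 3 supplies $x'$ with $\chi(f(x')-f(x))>4\epsilon$. By Lemma 6(b), $|P|\le K/10$.

Lemma 6(a), applied to a maximizer of $u$, gives $x\in P$ with $a(\max u-u_x)\le17\epsilon\sqrt{\ln K}$. For large $K$, this implies $u_x>\theta_1-0.34/\sqrt{\ln K}>\theta_2$.

Stop the algorithm after $T$ evaluations. Replace its output $\hat P$ by the empty set if it has not finished or if $|\hat P|>K/10$. Let $\mathbb P$ be the law of the transcript and output, and let $\mathbb P_x$ be their law given $u_x>\theta_2$. Since $1-1/e-\delta>0.53$, for large $K$,

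$$\frac12\le\frac2K\sum_x\mathbb P_x(x\in\hat P)\le\frac15+\frac2K\sum_x\mathrm{TV}(\mathbb P,\mathbb P_x).$$

Pinsker's inequality then gives $\sum_x\mathrm{KL}(\mathbb P\|\mathbb P_x)\gtrsim K$.

The law $\mathbb P_x$ arises by replacing $u_x$ with an independent standard Gaussian $u'$ conditioned to exceed $\theta_2$. Let $T_x$ be the number of evaluations of $x$. Convexity and the chain rule for relative entropy give

$$\sum_x\mathrm{KL}(\mathbb P\|\mathbb P_x)\le\frac{a^2}{2d^2\sigma^2}\,\mathbb E\sum_xT_x(u_x-u')^2\le\frac{a^2T}{2d^2\sigma^2}\,\mathbb E\max_x(u_x-u')^2\lesssim\frac{T\ln^3K}{H}.$$

Comparing the two estimates proves the claim. ∎

## 6 Conclusion

We determined, up to logarithmic factors, the worst-case cost of many objectives in vector optimization with squared exponential and independent-design separable priors. The factor $M^2$ in the VOGP bound can be removed when the objective covariance is known. When it is unknown, the cost is an additive term linear in $M$, and this term cannot be avoided.

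The results have three limitations. The selection rule of Lemma 5 comes from a minimax argument, and we do not know how to compute it efficiently. The logarithmic powers in Theorem 1(b) are large, so its advantage is asymptotic in $M$. We also assume that the design kernel and the noise level are known. Natural next questions are whether a polynomial-time algorithm attains the additive rate, and what the rate is for sums of separable kernels.
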